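\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{An Elementary Proof of the Hardness of Entropy Maximization in Security Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A defender who may be under partial surveillance can randomize her patrols by choosing, among all mixed strategies with prescribed coverage probabilities, the one of maximum entropy. The hardness theorem of Xu, Dughmi, Tambe and Noronha states that sampling this strategy is \#P-hard in spatio-temporal security games with only two time layers. Their argument relies on the hardness of counting bases of transversal matroids and on an ellipsoid-based equivalence between entropy maximization and counting. We give a short proof that needs neither. Directly from \#SAT, we show that a polynomial-time sampler would compute every \#P function in randomized polynomial time. The sampler need not be exact: total variation error $2^{-b}$, in worst-case time polynomial in $b$ and the input length, is enough.
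\end{abstract}

\section{Introduction}
In a security game, a defender protects a set of targets by deploying a few resources at random. An attacker who observes one target may learn a good deal about the others, because their protection statuses are correlated. To limit this effect, Xu, Dughmi, Tambe and Noronha \cite{XDTN} proposed that the defender keep the desired coverage probability of each target and otherwise maximize \emph{entropy}. They studied this proposal in \emph{spatio-temporal} games, where the resources are patrollers moving through a layered graph. Their hardness theorem \cite[Theorem 4.1]{XDTN} says that the resulting distribution is \#P-hard to sample, already with two layers.

This paper gives an elementary proof of that theorem, in three steps. First, we observe that the clause--literal graph of a formula is a two-layer game, and that one extra random bit makes every marginal we do not care about equal to $1/2$. This step alone shows that \emph{computing} the distribution is \#P-hard. Second, we give a max-entropy problem with one degree of freedom, in which a rare event reveals which of two sets is larger. Its analysis is a single derivative. Third, we reach the rare event by using the sampler to choose its own coin tosses. The only complexity results we import are the \#P-completeness of \#SAT and the simulation of algorithms by circuits.

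As in \cite[Lemma 2.2]{XDTN}, hardness means that a polynomial-time sampling algorithm would give a polynomial-time counting algorithm, which here is randomized. The sampler's running time is measured in the worst case (Definition \ref{def:sampler}), and our reduction uses its code as well as its outputs.

\vspace{2mm}
\noindent{\bf Related Work.} The closest work is \cite{XDTN}, and we know of no other proof of its theorem. The argument there identifies a family of pure strategies with the bases of a transversal matroid and then invokes two substantial results. One is the \#P-completeness of counting these bases \cite{CPV}. The other is the reduction of Singh and Vishnoi \cite{SV} from counting to entropy maximization, which uses the ellipsoid method to search for the unknown marginals of the uniform distribution. Our proof differs in two respects. First, we write all marginals down explicitly, so no convex optimization is needed. Second, we go all the way from samples to exact counts. The reduction in \cite{SV} starts from an oracle that solves the convex program numerically and returns an approximate count, so it does not by itself supply this step.

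The hardness of recovering a model from its marginals has also been studied for permutations \cite{AWY} and for graphical models \cite{BGS,Montanari}. Nearest to our first step is Tatti \cite{Tatti}, who encodes a formula by itemset frequencies and shows that querying the max-entropy distribution is PP-hard. These results concern parameters and probabilities rather than samples.

Several of our devices are borrowed. The clause--literal graph comes from the textbook reduction of SAT to set cover. The extra bit is the global flip used to reduce SAT to not-all-equal SAT, and to remove the external field of an Ising model (see \cite[Section 1.2]{Montanari}). The second step exploits the ill-conditioning of $0/1$ linear systems \cite{AV}, which Straszak and Vishnoi \cite{StV} used to force large dual solutions in max-entropy programs. Conditioning a hypothetical sampler on a rare output is the idea of postselection arguments such as \cite{BJS}.

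\section{Preliminaries}
We use the model of \cite{XDTN}. A \emph{two-layer game} consists of a bipartite graph and a number $k$ of patrollers. The two sides of the graph are the time layers, and its nodes are the targets. Each patroller travels along one edge, and different patrollers may share nodes. A \emph{pure strategy} is the set $S$ of nodes covered by the $k$ patrollers; it does not record which edges were used. The layers can be given equal sizes by adding isolated nodes, which are never covered and which we ignore.

\vspace{1mm}
\noindent{\bf Sampling the Max-Entropy Implementation.} A distribution $\mathbf p$ over pure strategies \emph{implements} a vector $\mathbf x$ if each target $i$ is covered with probability $x_i$. If $\mathbf x$ is implementable, then by compactness and strict concavity a unique implementation $\mathbf p^*$ maximizes the entropy $H(\mathbf p)=-\sum_S p_S\ln p_S$.

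\begin{definition}[Polynomial-Time Sampler]\label{def:sampler}
A polynomial-time sampler is a randomized algorithm that receives a game, an implementable rational vector $\mathbf x$ and an integer $b\ge1$. It runs in worst-case time polynomial in $b$ and the input length, and its output is within total variation distance $2^{-b}$ of $\mathbf p^*$.
\end{definition}

An algorithm that samples $\mathbf p^*$ exactly in polynomial time is a special case, so allowing error only strengthens the hardness theorem. It also keeps the theorem from being vacuous, since boundedly many fair coins produce only dyadic probabilities. Polynomial dependence on the number of bits of accuracy is the usual convention \cite{JVV}.

\vspace{1mm}
\noindent{\bf Two Textbook Facts.} We use the following (see \cite{AB}). Counting the satisfying assignments of a Boolean formula, \#SAT, is \#P-complete. Given a deterministic polynomial-time algorithm and an input length, one can construct an equivalent Boolean circuit in time polynomial in that length. All gates have fan-in at most two.

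\section{Hardness of Max-Entropy Implementation with Two Time Layers}

\begin{theorem}\label{thm:hard}
Sampling the max-entropy implementation in two-layer games is \#P-hard. That is, if these games have a polynomial-time sampler, then every function in \#P can be computed in randomized polynomial time with error probability at most $1/3$.
\end{theorem}

It is convenient to state max-entropy problems in terms of circuits.

\begin{definition}[Circuit System]
A circuit system consists of sets $\Omega,A_1,\dots,A_r$ of binary strings of a common length, each given by a Boolean circuit, and rationals $\mu_1,\dots,\mu_r$. A \emph{solution} is a distribution on $\Omega$ with $\Pr(A_i)=\mu_i$ for all $i$. If the system is solvable, $\mathbf q^*$ denotes its solution of maximum entropy.
\end{definition}

In particular, if $r=0$ and $\Omega\neq\emptyset$, then $\mathbf q^*$ is uniform on $\Omega$.

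\subsection{From Circuits to Patrols}

\begin{lemma}\label{lem:game}
From a solvable circuit system one can construct, in polynomial time, a two-layer game and an implementable vector $\mathbf x$ such that
\[
p^*_{S(\omega,z)}=\tfrac12\,q^*_\omega\qquad\text{for all }(\omega,z)\in\Omega\times\{0,1\}.
\]
Here $(\omega,z)\mapsto S(\omega,z)$ is an injection into the pure strategies that can be computed and inverted in polynomial time.
\end{lemma}

\begin{proof}
Let $w$ list a variable for each bit of $\omega$ and for each gate of the circuits, and let $u=(u_1,\dots,u_r)$ be further variables. As in Tseitin's encoding \cite{Tseitin}, write clauses $C(u,w)$ saying that each gate is evaluated correctly, that $\omega\in\Omega$, and that $u_i$ indicates whether $\omega\in A_i$. Each $\omega\in\Omega$ extends to exactly one satisfying assignment $(u,w)$, and there are no others.

Now mask $w$ with one new bit $z$. Let $\psi(u,v,z)$ consist of the clauses $z\vee C(u,v)$ and $\neg z\vee C(u,\neg v)$ for each $C$, together with the clause $a\vee\neg a$ for each variable $a$ in $(u,v,z)$. The satisfying assignments of $\psi$ correspond bijectively to the pairs $(\omega,z)\in\Omega\times\{0,1\}$, through $v_j=w_j\oplus z$.

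The first layer of the game consists of the clauses of $\psi$, and the second of all literals. Join each clause to its literals, and let $k$ be the number of clauses. Let $\mathbf x$ be $1$ on every clause, $\mu_i$ on $u_i$, $1-\mu_i$ on $\neg u_i$, and $1/2$ on every other literal. Define $S(\omega,z)$ to be the set of all clauses and of the literals true in the corresponding assignment. This is a pure strategy: send one patroller from each clause to a true literal, and note that the clauses $a\vee\neg a$ make every true literal covered.

Conversely, let $S$ have positive probability in an implementation of $\mathbf x$. It contains every clause, and hence a literal of every clause. In particular it contains $a$ or $\neg a$ for each variable $a$. As this holds throughout the support and $x_a+x_{\neg a}=1$, it contains exactly one of them. So $S=S(\omega,z)$ for some $(\omega,z)$.

Every implementation is therefore a distribution of $(\omega,z)$, and the marginals of the $u_i$ force the distribution of $\omega$ to be a solution. Its entropy is thus at most $H(\mathbf q^*)+\ln2$. This bound is attained by drawing $\omega$ from $\mathbf q^*$ and letting $z$ be an independent fair bit. That choice does implement $\mathbf x$, because each $v_j=w_j\oplus z$ is then a fair bit.
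\end{proof}

\subsection{Comparing Two Counts on a Rare Event}
The next system has levels $0,\dots,m$, each of which chooses between two sets. The constraints tie these choices together, so that a slight advantage of one set produces a constant bias at level $0$.

\begin{lemma}\label{lem:compare}
Let $Y_+,Y_-\subseteq\{0,1\}^\ell$ be nonempty sets of different sizes, given by circuits, and let $m=2\ell+4$. One can construct in polynomial time a solvable circuit system on
\[
\Omega=\{(J,\sigma,y):\ J\in\{0,\dots,m\},\ \sigma\in\{+,-\},\ y\in Y_\sigma\}
\]
such that, under $\mathbf q^*$,
\[
\Pr(J=0)\ge4^{-m}\qquad\text{and}\qquad\Pr(Y_\sigma\text{ is the larger set}\mid J=0)\ge 3/4 .
\]
\end{lemma}

\begin{proof}
Let $c_0=1$ and $c_j=c_0+\dots+c_{j-1}$ for $1\le j\le m$, so that $\sum_jc_j=2^m$. Put $W=\sum_jc_j^2\le4^m$ and $\pi_j=c_j^2/W$. The constraints are
\begin{align}
\Pr(J=j)&=\pi_j &&(0\le j\le m),\label{eq:level}\\
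\Pr\big((J=j,\ \sigma=+)\text{ or }(J<j,\ \sigma=-)\big)&=\tfrac12(\pi_0+\dots+\pi_j)&&(1\le j\le m).\label{eq:link}
\end{align}
These numbers have $O(m)$ bits, and $\pi_0\ge4^{-m}$.

Let $q_{j\sigma}$ be the probability of level $j$ and sign $\sigma$, and let $d_j=q_{j+}-q_{j-}$. Given \eqref{eq:level}, the constraints \eqref{eq:link} say that $d_j=d_0+\dots+d_{j-1}$, that is, $d_j=c_jd_0$. Writing $t=Wd_0$, we see that the solutions are exactly the distributions with
\[
q_{j\pm}=\frac{c_j(c_j\pm t)}{2W}\qquad\text{for some }t\in[-1,1].
\]
For fixed $t$, the entropy is largest when $y$ is uniform in $Y_\sigma$ given $(J,\sigma)$. It then equals the continuous function $F(t)=\sum_{j,\sigma}q_{j\sigma}\ln(|Y_\sigma|/q_{j\sigma})$, and for $|t|<1$,
\[
2W\,F'(t)=2^m\ln\frac{|Y_+|}{|Y_-|}-\sum_{j=0}^m c_j\ln\frac{c_j+t}{c_j-t}.
\]
Exchanging $Y_+$ and $Y_-$ replaces $F(t)$ by $F(-t)$, so we may assume $|Y_+|>|Y_-|$. Then $\ln(|Y_+|/|Y_-|)\ge1-|Y_-|/|Y_+|\ge2^{-\ell}$. For $-1<t\le1/2$, each summand is at most
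\[
c_j\ln\Big(1+\frac1{c_j-1/2}\Big)\le\frac{c_j}{c_j-1/2}\le2,
\]
so $2WF'(t)\ge2^{m-\ell}-2(m+1)=16\cdot2^\ell-(4\ell+10)>0$. Hence $F$ is maximized at some $t\ge1/2$, where $\Pr(\sigma=+\mid J=0)=(1+t)/2\ge3/4$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:hard}}
Suppose two-layer games have a polynomial-time sampler. By Lemma \ref{lem:game}, we obtain an algorithm $B$ that samples $\mathbf q^*$ for any solvable circuit system, with error $2^{-b}$, in time polynomial in $b$ and the size of the system. (If the sampled set cannot be decoded, $B$ reports failure; this is part of its error.)

We first use $B$ to find the larger of two sets $Y_+,Y_-$ as in Lemma \ref{lem:compare}. Consider $B$ on the system of that lemma with $b=2m+5$, so that its error is at most $\pi_0/32$. Its output is a polynomial-time function $g(\rho)$ of a coin string $\rho$ of fixed polynomial length. We can therefore construct a circuit for
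\[
\Omega'=\{\rho:\ g(\rho)\text{ is a triple with }J=0\}.
\]
Among all coin strings, a fraction at least $\pi_0-\pi_0/32>0$ lies in $\Omega'$. A fraction at most $\pi_0/4+\pi_0/32$ lies in $\Omega'$ and gives the sign of the smaller set. Now run $B$ on the system $\Omega'$ with $r=0$ and $b=5$. This draws a nearly uniform $\rho\in\Omega'$, and we answer with the sign of $g(\rho)$. The probability of failing or answering wrongly is at most
\[
\frac{1/4+1/32}{1-1/32}+\frac1{32}=\frac9{31}+\frac1{32}<\frac13 .
\]

Finally, let $\theta$ be a formula with $n$ variables and $Z$ satisfying assignments, and let $1\le K\le2^n$. Take $\ell=n+2$, let
\begin{equation}\label{eq:Y}
Y_+=\{0^{n+2}\}\cup\{(1,a,s):\ a\in\{0,1\},\ s\text{ satisfies }\theta\},
\end{equation}
and let $Y_-$ be the first $2K$ strings in lexicographic order. Their sizes $2Z+1$ and $2K$ are positive and different, and $Y_+$ is the larger exactly when $Z\ge K$. Binary search on $K$, with each comparison amplified by majority vote, computes $Z$ in polynomial time with probability at least $2/3$. \qed

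\subsection{Other Versions of the Problem}
Two further hardness statements follow from Lemma \ref{lem:game} alone.

\begin{proposition}\label{prop:other}
For two-layer games with implementable marginals:
\begin{enumerate}
\item[(a)] Computing $H(\mathbf p^*)$, or $p^*_S$ for a given $S$, to within $2^{-b}$ with $b$ given in unary, is \#P-hard under a deterministic reduction with one query.
\item[(b)] If $\mathbf p^*$ can be sampled to total variation distance $1/4$ in expected polynomial time, then $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), apply Lemma \ref{lem:game} with $r=0$ to the set \eqref{eq:Y}. Then $\mathbf p^*$ is uniform on $4Z+2$ strategies, one of which is $S(0^{n+2},0)$. Either $\ln(4Z+2)$ or $1/(4Z+2)$, given to $O(n)$ bits, determines $Z$.

For (b), carry out the same construction with $\Omega$ the set of satisfying assignments of $\theta$. Stop the sampler after four times its expected-time bound, and accept only if its output decodes to a satisfying assignment. A satisfiable formula is accepted with probability at least $1/2$ by Markov's inequality, and an unsatisfiable one is never accepted.
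\end{proof}

\section{Conclusions}
We have derived the \#P-hardness of max-entropy sampling in two-layer games from \#SAT, using one masking bit, one derivative and two calls' worth of the sampler per comparison. The rare event in Lemma \ref{lem:compare} is what requires exponentially small error within a worst-case time bound. For samplers with only constant accuracy, or only an expected-time bound, we have shown just the weaker conclusion of Proposition \ref{prop:other}(b). We leave open whether an exact sampler running in expected polynomial time would also make \#P tractable.

\end{document}
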